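# A SHORT CONVERGENCE PROOF FOR THE UNIMODAL FRANK-WOLFE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimating a signal with a single peak leads to optimization over a non-convex set. For this task, Chen and Mitra proposed a unimodal Frank-Wolfe algorithm and sketched a proof of its $\mathcal O(1/\sqrt t)$ convergence rate, based on the defining inequalities and the vertices of the polytopes in its subproblems. This paper gives a complete proof that needs neither. Each polytope is a slice of the sum of two convex cones of unimodal vectors, and both cones contain the current iterate. Feasibility then follows from one rescaling identity, and the rate from one pigeonhole step. The original bound is recovered in the original setting: a smooth, possibly non-convex objective, a bounded feasible set, subproblems solved at extreme points, and the adaptive step size.

***Index Terms*—** Unimodal, Frank-Wolfe algorithm, non-convex constraints, convergence rate, tensor factorization

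## 1. INTRODUCTION

The signal strength measured along a path past a source, or the concentration profile of a chemical, may have no reliable parametric model and still be known to have a single peak [2, 3]. Fitting such a profile to data leads to the problem

$$\mathscr P:\quad \underset{\boldsymbol x\in\mathbb R^n}{\text{minimize}}\quad f(\boldsymbol x)\qquad\text{subject to}\quad \boldsymbol x\in\mathscr U\cap\mathcal M .$$

Here $\mathcal M=\{\boldsymbol x: a\le\|\boldsymbol x\|_1\le b\}$ and $\mathscr U=\bigcup_{s=1}^n\mathcal U_s$, where $\mathcal U_s$ consists of the vectors satisfying

$$0\le x_1\le\cdots\le x_s\ge x_{s+1}\ge\cdots\ge x_n\ge0. \tag{1}$$

Chen and Mitra [1] introduced the unimodal Frank-Wolfe (U-FW) algorithm for $\mathscr P$. As in their convergence analysis, $\mathcal M$ is compact throughout, that is, $0\le a\le b<\infty$.

**Relation to Prior Work:** The main result of [1] is an $\mathcal O(1/\sqrt t)$ bound on the smallest dual gap under an adaptive step size. Its proof has a geometric part and an analytic part.

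The geometric part keeps the iterates feasible, so that their total progress is bounded by the initial suboptimality. In [1, Props. 1–3], the constraint set of the subproblem is described by inequalities, its $n$ or $2n$ vertices are found, and these are observed to be unimodal. The steps are only stated or sketched. Completing them also requires checking the segment from the iterate to each vertex, since two unimodal vectors can have a non-unimodal average. The method of Zeng et al. [4] avoids this issue by using convex subsets of the feasible set. That argument does not apply directly to U-FW, whose subproblems contain infeasible points.

The analytic part is referred to Lacoste-Julien [5], who treats a fixed convex domain. A shorter treatment of that case, through a sufficient-decrease inequality, is given by Beck [6, Ch. 13].

**Our Contributions:** The simplification is in the geometric part. We replace the three propositions of [1] and the segment check by one short argument, which never determines a facet or a vertex. Its ingredients are elementary and known. The first is that unimodal sequences with adjacent modes have a unimodal sum; see, e.g., [7, Thm. 3.12]. The second is a conic form of the principle that the extreme points of a convex hull lie in the generating set [8, Sec. 18]. For the analytic part we use the sufficient-decrease argument of [5, 6], for which no novelty is claimed. Both convergence theorems of [1] then take a few lines each, and no result of [1] is assumed.

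## 2. ALGORITHM DESIGN

### 2.1. Review of the U-FW Algorithm

Put $\mathcal U_0=\mathcal U_{n+1}=\varnothing$ and $\widetilde{\mathcal U}_s=\operatorname{conv}(\mathcal U_{s-1}\cup\mathcal U_s\cup\mathcal U_{s+1})$. For $\boldsymbol x\in\mathscr U\cap\mathcal M$, let $s=S(\boldsymbol x)$ be any index of a largest entry, so that $\boldsymbol x\in\mathcal U_s$. The constraint set of the subproblem at $\boldsymbol x$ is

$$U(\boldsymbol x)=\{\boldsymbol y\in\widetilde{\mathcal U}_s:\ a(\boldsymbol x)\le\|\boldsymbol y\|_1\le b(\boldsymbol x)\}. \tag{2}$$

In [1], the limits $a(\boldsymbol x)$ and $b(\boldsymbol x)$ are the smaller and the larger of $\|\boldsymbol x\|_1$ and $\hat\alpha\|\boldsymbol x\|_1$, where the scale factor $\hat\alpha\ge0$ minimizes $f(\alpha\boldsymbol x)$ subject to $\alpha\boldsymbol x\in\mathcal M$. We allow any limits with

$$a\le a(\boldsymbol x)\le\|\boldsymbol x\|_1\le b(\boldsymbol x)\le b. \tag{3}$$

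**Algorithm 1** (U-FW [1]). Given $\boldsymbol x^{(0)}\in\mathscr U\cap\mathcal M$ and $\epsilon>0$, repeat for $t=0,1,\ldots$:

1. Take an extreme point $\boldsymbol y^{(t)}$ of $U(\boldsymbol x^{(t)})$ that minimizes $\nabla f(\boldsymbol x^{(t)})^{\mathrm T}\boldsymbol y$ over this set.
2. Stop if $\nabla f(\boldsymbol x^{(t)})^{\mathrm T}(\boldsymbol x^{(t)}-\boldsymbol y^{(t)})<\epsilon$.
3. Choose $\lambda_t\in[0,1]$ and set $\boldsymbol x^{(t+1)}=\boldsymbol x^{(t)}+\lambda_t(\boldsymbol y^{(t)}-\boldsymbol x^{(t)})$.

Taking an extreme point in Step 1 is the convention of [1], where the subproblem is solved by the simplex method and the proof of Proposition 3 relies on this choice.

### 2.2. Properties of the Unimodal Set

For $0\le j\le n$, consider the polyhedral convex cone

$$\mathcal V_j=\{\boldsymbol z\in\mathbb R_+^n:\ z_1\le\cdots\le z_j,\quad z_{j+1}\ge\cdots\ge z_n\}.$$

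It equals $\mathcal U_j\cup\mathcal U_{j+1}$. This is immediate for $j=0$ and $j=n$, and otherwise the larger of $z_j$ and $z_{j+1}$ is a peak. The convex hull of two convex cones is their sum, so

$$\widetilde{\mathcal U}_s=\mathcal V_{s-1}+\mathcal V_s. \tag{4}$$

The norm $\|\cdot\|_1$ is linear on $\mathbb R^n_+$. Hence $U(\boldsymbol x)$ is a polytope containing $\boldsymbol x$, and Step 1 is well defined.

**Proposition 1.** *If $\boldsymbol x\in\mathscr U\cap\mathcal M$ and $\boldsymbol y$ is an extreme point of $U(\boldsymbol x)$, then the segment $[\boldsymbol x,\boldsymbol y]$ lies in $\mathscr U\cap\mathcal M$.*

*Proof.* By (4), $\boldsymbol y=\boldsymbol u+\boldsymbol v$ with $\boldsymbol u\in\mathcal V_{s-1}$ and $\boldsymbol v\in\mathcal V_s$. We claim that $\boldsymbol y$ lies in one of these two cones. This is clear if $\boldsymbol u$ or $\boldsymbol v$ is zero. Otherwise, put $\theta=\|\boldsymbol u\|_1/\|\boldsymbol y\|_1\in(0,1)$ and write

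$$\boldsymbol y=\theta\,\frac{\boldsymbol u}{\theta}+(1-\theta)\,\frac{\boldsymbol v}{1-\theta}.$$

Both rescaled vectors lie in $\widetilde{\mathcal U}_s$ and have the same $\ell_1$ norm as $\boldsymbol y$, so they lie in $U(\boldsymbol x)$. Since $\boldsymbol y$ is extreme, $\boldsymbol y=\boldsymbol u/\theta\in\mathcal V_{s-1}$, which proves the claim.

Both cones contain $\boldsymbol x\in\mathcal U_s$. Thus $[\boldsymbol x,\boldsymbol y]$ lies in one of them, and so in $\mathscr U$. It lies in $\mathcal M$ by (3) and the linearity of $\|\cdot\|_1$ on $\mathbb R_+^n$. □

By induction, every iterate of Algorithm 1 is feasible.

## 3. CONVERGENCE ANALYSIS

Following [1], progress is measured by the dual gap

$$g(\boldsymbol x)=\max_{\boldsymbol y\in U(\boldsymbol x)}\nabla f(\boldsymbol x)^{\mathrm T}(\boldsymbol x-\boldsymbol y),$$

which is nonnegative because $\boldsymbol x\in U(\boldsymbol x)$. Step 2 tests whether $g_t:=g(\boldsymbol x^{(t)})<\epsilon$. Statements about all $t$ refer to the iteration with this test switched off.

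**Assumption 1** (Smoothness)**.** *The function $f$ is differentiable, and for some $L\ge0$ and some norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$,*

$$\|\nabla f(\boldsymbol x)-\nabla f(\boldsymbol y)\|_*\le L\|\boldsymbol x-\boldsymbol y\|\qquad\text{for all }\boldsymbol x,\boldsymbol y\in\mathscr U\cap\mathcal M.$$

Let $f^*$ be the minimum of $f$ on the compact set $\mathscr U\cap\mathcal M$, and let $h_0=f(\boldsymbol x^{(0)})-f^*$. Let $M_s$ be the squared $\|\cdot\|$-diameter of $\widetilde{\mathcal U}_s\cap\mathcal M$, and put $c_t=LM_{S(\boldsymbol x^{(t)})}$. The constant $C$, left implicit in [1], may be any upper bound on the $c_t$, such as $L\max_sM_s$.

With $\boldsymbol d=\boldsymbol y^{(t)}-\boldsymbol x^{(t)}$, we have $L\|\boldsymbol d\|^2\le c_t$. By Proposition 1, Assumption 1 applies along the whole step, so

$$f(\boldsymbol x^{(t)})-f(\boldsymbol x^{(t+1)})=-\int_0^{\lambda_t}\nabla f(\boldsymbol x^{(t)}+\tau\boldsymbol d)^{\mathrm T}\boldsymbol d\;d\tau\ \ge\int_0^{\lambda_t}(g_t-\tau c_t)\,d\tau .$$

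The last integral equals $\lambda_t(g_t-\lambda_tc_t/2)$. Therefore

$$f(\boldsymbol x^{(t)})-f(\boldsymbol x^{(t+1)})\ge\tfrac12\lambda_tg_t\qquad\text{whenever }\lambda_tc_t\le g_t. \tag{5}$$

**Theorem 1** (Convergence)**.** *Under Assumption 1, let $\lambda_t\to0$ and $\sum_t\lambda_t=\infty$, as for the rule $\lambda_t=2/(t+2)$ of [1]. Then $\min_{0\le k\le t}g_k\to0$, so Algorithm 1 stops in finite time.*

*Proof.* Otherwise, $g_t\ge\eta$ for some $\eta>0$ and all $t$. For large $t$ we have $\lambda_tc_t\le\eta$, so by (5) step $t$ lowers $f$ by at least $\lambda_t\eta/2$. Then $f(\boldsymbol x^{(t)})\to-\infty$, whereas feasibility gives $f(\boldsymbol x^{(t)})\ge f^*$. □

**Theorem 2** (Rate of Convergence)**.** *Under Assumption 1, let $\lambda_t=\min\{g_t/c_t,1\}$, with $\lambda_t=1$ if $c_t=0$. Then, for every $t\ge0$,*

$$\min_{0\le k\le t}g_k\ \le\ \max\left\{\sqrt{\frac{2h_0C}{t+1}},\ \frac{2h_0}{t+1}\right\}\ \le\ \frac{\max\{\sqrt{2h_0C},\,2h_0\}}{\sqrt{t+1}}. \tag{6}$$

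*In particular, Algorithm 1 stops within $1+\max\{2h_0C/\epsilon^2,\,2h_0/\epsilon\}=\mathcal O(1/\epsilon^2)$ iterations.*

*Proof.* Since $\boldsymbol x^{(t+1)}$ is feasible, steps $0,\ldots,t$ together lower $f$ by at most $h_0$. So some step $k\le t$ lowers it by at most $h_0/(t+1)$. The step size rule ensures $\lambda_kc_k\le g_k$, and (5) gives

$$\lambda_kg_k\le\frac{2h_0}{t+1}.$$

If $\lambda_k=1$, this proves (6). Otherwise $g_k=c_k\lambda_k$, and so $g_k^2=c_k\lambda_kg_k\le 2h_0C/(t+1)$. □

The right-hand side of (6) is the bound of [1, Thm. 2]. The two examples below are not part of the proof. They show that the dual norm in Assumption 1 and the extreme point in Step 1 cannot be dropped.

*Example 1 (dual norm).* The smoothness assumption in [1] is printed with one norm on both sides, but the descent inequality used there requires the dual norm. The two readings agree in the Euclidean case. Take $n=2$, $a=b=1$ and $f(\boldsymbol x)=\frac12\|\boldsymbol x\|_2^2$. Using $\ell_\infty$ on both sides would give $L=M_s=1$. From $(1,0)$, the adaptive iteration would then alternate between $(1,0)$ and $(0,1)$, always with gap $1$.

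*Example 2 (extreme points).* Take $n=3$, $a=b=1$ and the Euclidean norm. On the simplex, use the coordinates $p=x_1-x_2$ and $q=x_3-x_2$. A point is unimodal unless both are positive. For $\delta>0$, put $w=(\delta-p-q)_+$ and

$$f=\tfrac14(p-q)^2-\tfrac14(p+q)_+^2+\tfrac12w^2 .$$

One can fix $L\ge1$ independently of $\delta$, and then $c_t=C=2L$. Since $f\ge0$ on the feasible set, the start $p=q=0$ has $h_0\le\delta^2/2$. With $s=2$ its gap is $\delta$, and the non-extreme minimizer $\boldsymbol y=(\frac12,0,\frac12)$ leads to $p=q=\delta/(2C)$.

While $p\ge q>0$, take $s=1$. The minimizer is then $\boldsymbol y=(1,0,0)$ and the gap is $q(1-2p)+w(1-p-q)$. Fix $t$ and let $\delta\to0$. By induction, each later step up to time $t$ has size $\mathcal O(\delta)$, increases $p$, and multiplies $q$ by $1-\mathcal O(\delta)$. Hence $\min_{k\le t}g_k\ge(1-\mathcal O(\delta))\,\delta/(2C)$. The bound in (6) is at most $\delta\sqrt{C/(t+1)}$, so it fails for $t+1>4C^3$ and small $\delta$.

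## 4. APPLICATION IN TENSOR FACTORIZATION

The localization problem in [1] approximates the slices $\boldsymbol X_k$ of a data tensor by $v_k\boldsymbol w_1\boldsymbol w_2^{\mathrm T}$, where $\boldsymbol w_1$ and $\boldsymbol w_2$ are unimodal with unit $\ell_1$ norm. Eliminating the coefficients $v_k$ by least squares leaves the cost

$$F(\boldsymbol w_1,\boldsymbol w_2)=\sum_k\left(\|\boldsymbol X_k\|_{\mathrm F}^2-\frac{(\boldsymbol w_1^{\mathrm T}\boldsymbol X_k\boldsymbol w_2)^2}{\|\boldsymbol w_1\|_2^2\,\|\boldsymbol w_2\|_2^2}\right).$$

This function is smooth near the product of the two simplices, so its gradient is Lipschitz on that product.

Run Algorithm 1 on the pair $(\boldsymbol w_1,\boldsymbol w_2)$ with the constraint set $U(\boldsymbol w_1)\times U(\boldsymbol w_2)$. An extreme point of a product is a pair of extreme points, so Proposition 1 keeps both factors feasible. Theorems 1 and 2 therefore hold for $F$ with the same proofs, using the Euclidean norm and $c_t=L(M_{s_1}+M_{s_2})$, where $M_{s_i}$ is the squared diameter for factor $i$ at its current peak.

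## 5. CONCLUSIONS

For a smooth objective and a bounded feasible set, the convergence of U-FW rests on one geometric fact: a step toward an extreme point of the subproblem stays in a single convex cone of unimodal vectors. A rescaling identity proves this without describing the facets or vertices of the subproblem. The standard sufficient-decrease argument then gives both convergence theorems of Chen and Mitra, with no loss in the constants.
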